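# Optimal Approximation Bounds for Semi-Metric MRFs via Hierarchical Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MAP estimation in pairwise random fields whose pairwise potentials are given by a semi-metric on $H$ labels. Kumar and Koller obtained an $O((\gamma\log H)^2)$ approximation by hierarchical graph cuts, where $\gamma$ measures the violation of the triangle inequality. We describe a semi-metric by a finer parameter, its *profile*: $\varphi(k)$ bounds the factor by which a distance can exceed the length of a path of $k$ elementary steps. We give a deterministic polynomial time algorithm, based on hierarchical graph cuts, with approximation bound $O(\varphi(H)+\varphi(H/2)+\varphi(H/4)+\cdots)$. For every profile, this bound is optimal up to constant factors in the ratio and in the number of labels, unless P = NP. In particular, the best possible ratio is $\Theta(\gamma\log H)$ in the setting of Kumar and Koller. It is $\Theta(H^{\log_2\beta})$ under the inequality $d(i,j)\le\beta(d(i,k)+d(k,j))$, for each fixed $\beta>1$.

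## 1 Introduction

Many tasks in vision and learning ask for the most probable labeling of a pairwise Markov random field (MRF). In *semi-metric labeling*, neighboring variables pay in proportion to a distance $d$ between their labels, and $d$ need not satisfy the triangle inequality. We ask how the achievable approximation ratio depends on the extent to which that inequality fails.

Two relaxations of it are in common use:
$$d(i,j)-d(j,k)\le\gamma\, d(i,k)\qquad\forall i,j,k, \tag{1}$$
$$d(i,j)\le\beta\,\big(d(i,k)+d(k,j)\big)\qquad\forall i,j,k, \tag{2}$$
where $\gamma,\beta\ge1$. The main theorem of Kumar and Koller [19, Theorem 5.3] gives the bound $O((\gamma\log H)^2)$ under (1), where $H$ is the number of labels. Condition (2) covers, for example, all squares of metrics, with $\beta=2$. For these, $\gamma$ is unbounded already on three labels, as the points $0,\epsilon,1$ of the line show.

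We treat both conditions as special cases of a *profile* $\varphi$, which is defined in § 3. The approximability of the problem turns out to be governed by
$$\Gamma_\varphi(H)=\sum_{s=0}^{\lfloor\log_2H\rfloor}\varphi(H/2^s). \tag{3}$$
Our algorithm finds a labeling whose energy is $O(\Gamma_\varphi(H))$ times the value of the standard linear programming (LP) relaxation (Theorem 5.4). Conversely, for every $\varphi$ and $H$, there is a semi-metric with that profile on $O(H)$ labels for which the problem is NP-hard to approximate within $\Omega(\Gamma_\varphi(H))$ (Theorem 6.2).

The table compares these results with [19], and with the stronger baseline that replaces $d$ by its shortest path metric and runs the best metric labeling algorithm.

| Distance | Kumar and Koller | Shortest path baseline | This paper |
|---|---|---|---|
| Condition (1) | $O((\gamma\log H)^2)$ | $O(\gamma\log H)$ | $\Theta(\gamma\log H)$ |
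| Condition (2), fixed $\beta>1$ | no bound in terms of $H$ | $O(H^{\log_2\beta}\log H)$ | $\Theta(H^{\log_2\beta})$ |
| Profile $\varphi$ | not considered | $O(\varphi(H)\log H)$ | $O(\Gamma_\varphi(H))$, tight as above |

Like [19], we approximate $d$ by a mixture of hierarchically well-separated tree ($r$-HST) metrics and solve each resulting problem by $st$-MINCUT moves. The new algorithmic ingredient is the construction of the trees. At each scale it first removes the dense regions of the label set using small balls. Paths in what remains have few steps, so they control $d$ more tightly and larger balls can be used.

## 2 Related Work

**Algorithms.** The LP rounding of Kleinberg and Tardos [17], together with the tree embedding of Fakcharoenphol *et al.* [11], gives an $O(\log H)$ approximation for metric labeling. The LP used here is that of Chekuri *et al.* [7]. Kumar and Koller [19] matched the $O(\log H)$ bound by applying $\alpha$-expansion [3] hierarchically. Kumar and Dokania [18] later designed moves that match a large class of rounding procedures. The algorithm of § 4 is that of [19], with a stopping rule that ensures polynomial time.

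Distances satisfying (1) are known as strong $b$-metrics [16]. They obey the relaxed polygonal inequality studied by Fagin *et al.* [10], and hence lie within a factor $\gamma$ of a metric. The upper bound $O(\gamma\log H)$ by itself therefore follows from known facts. Our contributions are the bound (3), which is never worse than this baseline and gains a factor of order $\log H$ under (2), and the matching dependence on $\gamma$, $\beta$ and $\varphi$ in the lower bounds.

**Embeddings.** Approximation by random HSTs is due to Bartal [2]. We use the random partitions of Calinescu *et al.* [4], the telescoping of ball sizes from [11], and the duality argument of Charikar *et al.* [6]. Covering dense balls by few centers is the idea behind density nets [5], and doubly exponential groups of centers appear in prioritized embeddings [9]. Hop-constrained embeddings [13] also track the number of steps in a path, but they fix one hop bound and embed only a subset of the points.

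**Lower bounds.** For metrics, Chuzhoy and Naor [8] used a reduction from gap 3SAT to exclude constant ratios unless P = NP. Karloff *et al.* [15] proved an $\Omega(\log H)$ integrality gap, which Manokaran *et al.* [21] turned into hardness under the Unique Games Conjecture. These results do not address the violation of the triangle inequality. Our reduction needs only the PCP theorem. Its label set is built by recursive edge replacement, a standard device in metric geometry (see [20]).

## 3 Preliminaries

The MRF has a set $\mathcal V$ of $N$ variables, a set $\mathcal E$ of neighboring pairs, and labels $\mathcal L=\{1,\dots,H\}$ with $H\ge2$. A labeling $f$ has energy
$$Q_d(f)=\sum_{a\in\mathcal V}\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,d(f(a),f(b)).$$
Here $\theta_a\ge0$, $w_{ab}\ge0$, and $d$ is a semi-metric, that is, $d(i,i)=0$ and $d(i,j)=d(j,i)>0$ for $i\ne j$. The data are rational. In §§ 4–5 we scale them to be integers.

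A feasible point $x$ of the LP relaxation consists of distributions $x_a$ on $\mathcal L$, and distributions $x_{ab}$ on $\mathcal L^2$ with marginals $x_a$ and $x_b$. Its value is $U(x)+P_d(x)$, where
$$U(x)=\sum_{a,i}x_a(i)\theta_a(i),\qquad P_d(x)=\sum_{(a,b)\in\mathcal E}w_{ab}\sum_{i,j}x_{ab}(i,j)\,d(i,j).$$
The least value, denoted $\mathrm{LP}$, is at most $\min_fQ_d(f)$.

A *chain* with $k$ steps is a sequence of distinct labels $i_0,\dots,i_k$. Its length is $\sum_s d(i_{s-1},i_s)$. A pair $e=\{i,j\}$ is a *link* if $d(i,j)$ is strictly smaller than the length of every chain from $i$ to $j$ with at least two steps. The *skeleton* $G$ is the graph of links, with lengths $d(e)$.

Any two labels $i,j$ are joined by a path in $G$ whose length is that of a shortest chain, and hence at most $d(i,j)$. To see this, take a shortest chain with as many steps as possible. Each of its steps must be a link.

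A *profile* is a non-decreasing rational sequence $1=\varphi(1)\le\varphi(2)\le\cdots$. For real $z\ge1$ we write $\varphi(z)=\varphi(\lfloor z\rfloor)$. We say that $d$ *has profile* $\varphi$ if
$$d(i,j)\le\varphi(k)\cdot\operatorname{length}(P)\quad\text{for every simple path $P$ in $G$ from $i$ to $j$ with $k$ links.} \tag{4}$$
Every semi-metric has a least profile. It can be computed in polynomial time by the Bellman–Ford recursion on $G$.

**Observation 3.1:** Under (1), $d$ has a profile with $\Gamma_\varphi(H)\le\gamma(1+\log_2H)$. Under (2), it has a profile with
$$\Gamma_\varphi(H)\le\beta H^{\log_2\beta}\min\Big\{1+\log_2H,\ \frac{\beta}{\beta-1}\Big\}.$$

*Proof.* Condition (1) gives $d(i_0,i_s)\le d(i_0,i_{s-1})+\gamma d(i_{s-1},i_s)$ along any chain. So we may take $\varphi(k)=\gamma$ for $k\ge2$. Under (2), halving the chain repeatedly gives $\varphi(k)=\beta^{\lceil\log_2k\rceil}\le\beta k^{\log_2\beta}$. The term of (3) with index $s$ is then at most $\beta^{1-s}H^{\log_2\beta}$. ∎

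## 4 The Labeling Problem on a Hierarchy

We first solve the labeling problem for a single tree. The next section reduces a general semi-metric to this case.

### 4.1 The Tree Metric

Let $\Delta_0=8^{D-1}$ be the least power of $8$ that is at least $\max d$, and let $\Delta_m=8^{-m}\Delta_0$. A *hierarchy* is a sequence of partitions $\mathcal C^0,\dots,\mathcal C^D$ of $\mathcal L$, each refining the previous one, such that $\mathcal C^0=\{\mathcal L\}$ and $\mathcal C^D$ consists of singletons. We regard the parts of $\mathcal C^m$ as the nodes at depth $m$ of a tree.

For $i\ne j$, put $u(i,j)=\Delta_m$, where $m$ is the largest depth at which $i$ and $j$ share a part. The function $u$ is a metric. In the terminology of [19] it is a $7$-HST metric.

### 4.2 The Moves

Let $n$ be the number of tree nodes. For a threshold $\Lambda\ge1$, let $\bar Q$ be the energy with the truncated potentials $\min\{\theta_a(i),\Lambda\}$ and $\min\{w_{ab}u(i,j),\Lambda\}$. Put $\eta=\Lambda/(4n)$.

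We compute a labeling $f^p:\mathcal V\to p$ for every node $p$, starting from the leaves, where $f^p$ is constant. At an internal node $p$ of depth $m$, we begin with the labeling of any child. A *move to a child $c$* lets each variable $a$ either keep its label or take $f^c(a)$. As long as the best move to some child lowers $\bar Q$ by more than $\eta$, we perform it. The final labeling is $f^p$.

The best move to $c$ is found by one $st$-MINCUT, because every pairwise term of the move is submodular. If the current label of $a$ lies in $c$, then it equals $f^c(a)$, and the term for $(a,b)$ does not depend on the choice made by $a$. The same holds for $b$. Otherwise both mixed choices cost $\min\{w_{ab}\Delta_m,\Lambda\}$, which is the largest value the term can take.

We run this procedure for each power of two $\Lambda$ from $1$ to $4\max\{1,Q_0\}$, where $Q_0$ is the energy of some constant labeling. We return the root labeling with the least $Q_u$. Since $0\le\bar Q\le(N+|\mathcal E|)\Lambda$, each node performs at most $4n(N+|\mathcal E|)$ moves per run. The total time is therefore polynomial.

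**Theorem 4.1 (after [18, 19]):** The returned labeling satisfies $Q_u(f)\le2U(x)+5P_u(x)$ for every feasible $x$.

*Proof.* Fix $\Lambda$. Let $q^p(a)$ be the truncated unary cost of $a$ under $f^p$, plus half the truncated cost of the edges at $a$. Write $q^p(A)=\sum_{a\in A}q^p(a)$, so that $\bar Q(f^p)=q^p(\mathcal V)$.

Let $c$ be a child of a node $p$ of depth $m$, and let $A\subseteq\mathcal V$. Moving exactly the variables of $A$ to $c$ gives energy at most $q^c(A)+q^p(\mathcal V\setminus A)+\Delta_mw(\partial A)$, where $w(\partial A)$ is the weight of the edges leaving $A$. By the stopping rule,
$$q^p(A)\le q^c(A)+\Delta_mw(\partial A)+\eta.$$
Put $x_a(c)=\sum_{i\in c}x_a(i)$. Taking $A=\{a:x_a(c)>s\}$ and integrating over $s\in(0,1)$ gives
$$\sum_ax_a(c)q^p(a)\le\sum_ax_a(c)q^c(a)+\Delta_m\sum_{(a,b)\in\mathcal E}w_{ab}|x_a(c)-x_b(c)|+\eta. \tag{5}$$

Sum (5) over all non-root nodes $c$. The terms involving $q$ telescope, leaving $\bar Q(f^{\rm root})$ on the left and at most $U(x)$ on the right. The sum $\sum_{c\in\mathcal C^{m+1}}|x_a(c)-x_b(c)|$ is at most twice the probability that $\mathcal C^{m+1}$ separates a pair drawn from $x_{ab}$. For a fixed pair $i,j$, the values $\Delta_m$ for which $\mathcal C^{m+1}$ separates it sum to at most $\frac87u(i,j)$. Hence
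$$\bar Q(f^{\rm root})\le T+\Lambda/4,\qquad\text{where } T=\min_x\Big(U(x)+\tfrac{16}7P_u(x)\Big)\le Q_0.$$

If $T\ge1/2$, consider the run with $2T\le\Lambda<4T$. Then $\bar Q(f^{\rm root})<\Lambda$, so no term of this labeling is truncated, and $Q_u(f^{\rm root})\le2T$. If $T<1/2$, the run with $\Lambda=1$ likewise gives $Q_u(f^{\rm root})<1$. This energy is an integer, so it is zero. In both cases $Q_u(f)\le2T$. ∎

## 5 The Labeling Problem for a General Semi-Metric

Let $\varphi$ be the least profile of $d$, and write $\Gamma=\Gamma_\varphi(H)$. We seek a mixture of hierarchies that dominate $d$ and stretch each distance by $O(\Gamma)$ on average. Following [6, 19], we first solve the dual problem: given weights $y_e\ge0$ on the links, find one hierarchy with $u\ge d$ and small $\sum_ey_eu(e)$.

### 5.1 Removing the Dense Regions

For $S\subseteq\mathcal L$ and $i\in S$, let $B_S(i,R)$ be the closed ball of radius $R$ in the shortest path distance of the induced graph $G[S]$. These balls can only shrink when $S$ shrinks. Fix one endpoint $i_e$ of every link $e$.

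Our basic step, $\operatorname{Carve}(S,R,M)$, takes a set $S$, a radius $R$ and a positive integer $M$. Its randomized form is as follows.

- Choose $\lambda$ uniformly from $[R/2,R]$.
- Choose $K=4M^2$ centers independently and uniformly from all of $\mathcal L$.
- Assign each $i\in S$ to the first center that lies in $B_S(i,\lambda)$, if there is one.

The labels assigned to one center form a *cluster*, and the unassigned labels form the *remainder*. A link of $G[S]$ is *cut* unless its ends lie in the same cluster or both lie in the remainder.

Define $\psi(z)=\ln(1+Kz/H)$. For a link $e$ of $G[S]$, put
$$p_e=\begin{cases}1&\text{if }d(e)>R/4,\\[2pt] \dfrac{8d(e)}R\Big(\psi(|B_S(i_e,2R)|)-\psi(|B_S(i_e,R/4)|)\Big)&\text{otherwise.}\end{cases}$$

**Lemma 5.1:** In time polynomial in $M$ and the input size, one can deterministically find an outcome of $\operatorname{Carve}(S,R,M)$ such that:

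(i) any two labels of a cluster are joined by a path in $G[S]$ of length at most $2R$;

(ii) every label $i$ of the remainder has $|B_S(i,R/8)|<H/M$;

(iii) the cut links have total weight at most $2\sum_{e\in G[S]}y_ep_e$.

*Proof.* Property (i) holds for every outcome.

Call a ball $B_S(i,R/8)$ *heavy* if it has at least $H/M$ labels. Fix a maximal family of disjoint heavy balls. It has at most $M$ members. Let $Y$ be the number of members that contain no center. Then
$$\mathbb EY\le M(1-1/M)^K\le\frac M{1+K/M}\le\frac14.$$
Every heavy ball meets a member of the family. So if $Y=0$ and $B_S(i,R/8)$ is heavy, some center lies within distance $3R/8<\lambda$ of $i$. Thus $Y=0$ implies (ii).

We next show that a link $e=\{i,j\}$, with $i=i_e$, is cut with probability at most $p_e$. We may assume $\ell=d(e)\le R/4$. Fix $\lambda$, and let $n_\cap$ and $n_\cup$ be the sizes of the intersection and the union of $B_S(i,\lambda)$ and $B_S(j,\lambda)$. The link is cut exactly when some center lies in the union and the first such center is outside the intersection. This has probability
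$$\frac{n_\cup-n_\cap}{n_\cup}\Big(1-\big(1-\tfrac{n_\cup}H\big)^K\Big). \tag{6}$$
By the concavity of $\psi$, the expression (6) is at most
$$(n_\cup-n_\cap)\min\Big\{\frac1{n_\cup},\frac KH\Big\}\le\frac{2(n_\cup-n_\cap)}{n_\cup+H/K}\le2\big(\psi(n_\cup)-\psi(n_\cap)\big).$$
Let $\chi(\lambda)=\psi(|B_S(i,\lambda)|)$, which is non-decreasing. The union lies in $B_S(i,\lambda+\ell)$, and the intersection contains $B_S(i,\lambda-\ell)$. So the probability that $e$ is cut is at most
$$\frac4R\int_{R/2}^R\big(\chi(\lambda+\ell)-\chi(\lambda-\ell)\big)\,d\lambda=\frac4R\Big(\int_{R-\ell}^{R+\ell}\chi-\int_{R/2-\ell}^{R/2+\ell}\chi\Big)\le p_e.$$

Let $X$ be the weight of the cut links, and put $Z=Y+X/(2\mathbb EX)$. If $\mathbb EX=0$, put $Z=Y$. Then $\mathbb EZ\le3/4$.

The pairwise distances in $G[S]$ divide $(R/2,R)$ into $O(H^2)$ open intervals, on each of which all the balls are constant. Given an interval and an initial segment of the centers, the conditional expectation of $Z$ can be computed exactly. For links whose fate is still undecided we use (6), with $K$ replaced by the number of centers left, and balls not yet hit are treated likewise. We fix the interval and then the centers one at a time, never increasing the conditional expectation. The outcome has $Z\le3/4$. Hence $Y=0$ and $X\le2\mathbb EX$, which gives (ii) and (iii). ∎

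### 5.2 Constructing One Hierarchy

Put $h_\nu=H/2^{2^\nu-1}$ for $\nu\ge0$, and let $I$ be the largest index with $h_I\ge1$. For $0\le\nu\le I$, define
$$g_\nu=\max_{0\le\mu\le\nu}4^{\mu-\nu}\varphi(h_\mu),\qquad M_\nu=\frac{65H}{h_{\nu+1}}=65\cdot2^{2^{\nu+1}-1}.$$
Then $g_\nu\ge\varphi(h_\nu)$, $g_{\nu}\ge g_{\nu-1}/4$ for $\nu\ge1$, and $M_\nu\le130H^2$. Moreover,
$$\sum_{\nu=0}^I2^\nu g_\nu\le2\sum_{\mu=0}^I2^\mu\varphi(h_\mu)\le4\Gamma. \tag{7}$$
The first inequality follows by bounding the maximum by a sum. For the second, note that for $\mu\ge1$ the $2^{\mu-1}$ terms of (3) with $2^{\mu-1}\le s<2^\mu$ are each at least $\varphi(h_\mu)$, and that the term $s=0$ equals $\varphi(h_0)$.

Starting from $\mathcal C^0=\{\mathcal L\}$, we obtain $\mathcal C^m$ for $m=1,\dots,D$ by splitting each part $S_0$ of $\mathcal C^{m-1}$ in phases.

- For $\nu=0,\dots,I$, put $R_{m,\nu}=\Delta_m/(2g_\nu)$ and run $\operatorname{Carve}(S_\nu,R_{m,\nu},M_\nu)$ as in Lemma 5.1.
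- The clusters of this call become parts of $\mathcal C^m$, and its remainder is $S_{\nu+1}$.

Since $H/M_I<1$, Lemma 5.1(ii) shows that the last remainder is empty. So $\mathcal C^m$ is a partition. Note that every call measures distances inside the set that it receives.

**Theorem 5.2:** This procedure runs in polynomial time and produces a hierarchy with $u\ge d$ and
$$\sum_ey_eu(e)\le13000\,\Gamma\sum_ey_ed(e).$$

*Proof.* There are polynomially many calls and $M_\nu\le130H^2$, so the time is polynomial.

*Domination.* We show that $d(i,j)\le\Delta_m$ whenever $i\neq j$ share a part of $\mathcal C^m$. This is clear for $m=0$. Otherwise, suppose the part was created in phase $\nu$. By Lemma 5.1(i), a simple path $P$ in $G[S_\nu]$ of length at most $2R_{m,\nu}$ joins $i$ to $j$. We claim that $P$ has at most $h_\nu$ vertices.

For $\nu=0$ this holds because $h_0=H$. For $\nu\ge1$, put $\delta=R_{m,\nu-1}/8$. Since $R_{m,\nu}\le4R_{m,\nu-1}$, the path has length at most $64\delta$. Group its vertices by the value of $\lfloor z/\delta\rfloor$, where $z$ is their distance from $i$ along $P$. There are at most $65$ groups. A group with first vertex $i'$ is contained in $B_{S_{\nu-1}}(i',\delta)$. As $i'$ belongs to the remainder of phase $\nu-1$, this ball has fewer than $H/M_{\nu-1}=h_\nu/65$ labels. This proves the claim.

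Now (4) gives $d(i,j)\le\varphi(h_\nu)\cdot2R_{m,\nu}\le\Delta_m$. Since $\Delta_D<1$, the partition $\mathcal C^D$ consists of singletons. We therefore have a hierarchy, and $u\ge d$.

*Cost.* Each link $e$ is cut in exactly one call. If that call belongs to level $m$ and phase $\nu$, then $u(e)=8\Delta_m=16g_\nu R_{m,\nu}$. By Lemma 5.1(iii),
$$\sum_ey_eu(e)\le\sum_ey_e\sum_{\text{calls whose set contains }e}32\,g_\nu R_{m,\nu}\,p_e, \tag{8}$$
where $p_e$ refers to the call in question. Fix $e$ and $\nu$. At each level, at most one call of phase $\nu$ contains $e$.

The radii with $R_{m,\nu}<4d(e)$ sum to at most $\frac{32}7d(e)$. These calls contribute at most $147g_\nu d(e)$ to the inner sum of (8).

Each of the other calls, say with set $S$ at level $m$, contributes
$$256\,g_\nu d(e)\Big(\psi(|B_S(i_e,2R_{m,\nu})|)-\psi(|B_S(i_e,R_{m,\nu}/4)|)\Big), \tag{9}$$
and the function $\psi$ is the same in all of them. Consider a later such call, with set $S'$ at level $m'>m$. The part of $\mathcal C^m$ containing $i_e$ is created in phase $\nu$ or later, so it lies in $S$. Hence $S'\subseteq S$. We also have $2R_{m',\nu}\le R_{m,\nu}/4$. Therefore
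$$B_{S'}(i_e,2R_{m',\nu})\subseteq B_S(i_e,R_{m,\nu}/4).$$
The differences in (9) thus telescope, and their sum is at most
$$\psi(H)=\ln\big(1+65^2\cdot16^{2^\nu}\big)\le12\cdot2^\nu.$$
Summing over $\nu$ and using (7), the inner sum of (8) is at most $(147+3072)\cdot4\Gamma d(e)<13000\,\Gamma d(e)$. ∎

### 5.3 The Mixture and the Final Labeling

Let $C=2^{14}$. The procedure of § 5.2 can serve as a separation oracle, and this yields a mixture in the manner of [6].

**Theorem 5.3:** In deterministic polynomial time, one can find hierarchies with metrics $u^t\ge d$ and a probability distribution $\boldsymbol\rho$ on them such that $\sum_t\rho^tu^t(i,j)\le C\,\Gamma d(i,j)$ for all $i,j$.

*Proof.* Consider the following system in $y$, with one variable per link:
$$y\ge0,\qquad\sum_ey_ed(e)=1,\qquad\sum_ey_eu(e)\ge C\,\Gamma\quad\text{for every hierarchy with }u\ge d.$$
Its inequalities have polynomial bit length. For any $y$ satisfying the first two conditions, Theorem 5.2 finds a violated inequality. So the system is infeasible. The ellipsoid method [12] establishes this with polynomially many oracle calls, and the inequalities returned by these calls, together with the first two conditions, are already infeasible.

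Let $u^t$ be the metrics that the oracle returned. By the minimax theorem, there is a distribution with $\sum_t\rho^tu^t(e)\le C\,\Gamma d(e)$ for every link $e$. It can be found by a linear program of polynomial size. For a general pair $i,j$, sum this inequality along a path in $G$ of length at most $d(i,j)$, and apply the triangle inequality for each $u^t$. ∎

The mixture depends only on $d$, so it can be computed once for all MRFs with that distance. Given an MRF, we run the algorithm of § 4.2 for each $u^t$ to obtain a labeling $f^t$. We return the labeling with the least $Q_d$. This stage uses only $st$-MINCUT computations.

**Theorem 5.4:** If $d$ has profile $\varphi$, the above deterministic polynomial time algorithm returns a labeling with
$$Q_d(f)\le5C\,\Gamma_\varphi(H)\cdot\mathrm{LP}.$$
In particular, its approximation bound is $O(\gamma\log H)$ under (1). Under (2), with $\beta$ in any fixed bounded range, the bound is
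$$O\Big(H^{\log_2\beta}\min\Big\{\log H,\frac1{\beta-1}\Big\}\Big).$$

*Proof.* It suffices to treat the least profile. Let $x$ be optimal for the LP. By Theorems 4.1 and 5.3,
$$Q_d(f)\le\sum_t\rho^tQ_{u^t}(f^t)\le2U(x)+5\sum_t\rho^tP_{u^t}(x)\le2U(x)+5C\,\Gamma P_d(x).$$
The special cases follow from Observation 3.1. ∎

## 6 Matching Lower Bounds

We call a fixed semi-metric $d$ *$A$-hard* if the LP has integrality gap at least $A$ on MRFs with distance $d$, and approximating their minimum energy within the factor $A$ is NP-hard. The condition is regarded as vacuous when $A<1$.

We use the PCP theorem in the following form [1, 14]. There is a constant $\kappa>0$ such that, for CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from *far* ones. A formula is far if every assignment violates at least a $3\kappa$ fraction of its clauses.

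Number the satisfying assignments of each clause by $[7]=\{1,\dots,7\}$. A *test* consists of a clause and one of its variables. For a test $\tau$, let $\pi_\tau:[7]\to\{0,1\}$ give the value of that variable. This map is onto. A far formula has the following property, since each violated clause fails at least one of its three tests.

$(*)$ Give each clause any answer $\alpha\in[7]$ and each Boolean variable any bit $b$. Then $\pi_\tau(\alpha)\ne b$ for at least a $\kappa$ fraction of the tests $\tau$.

### 6.1 The Label Graph

Fix $J\ge1$ and positive integers $n_0,\dots,n_J$. We define graphs $F_0,\dots,F_J$, each with two terminals, a source and a sink.

The graph $F_0$ is a path of $n_0$ edges, each of length $1/n_0$. For $j\ge1$, the graph $F_j$ contains a *frame of level $j$*. The frame has eleven vertices: an entry, seven *left corners* indexed by $[7]$, two *right corners* indexed by $\{0,1\}$, and the sink. The graph consists of:

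- a path from the source to the entry, with $n_j$ edges of length $1/n_j$;
- a copy of $F_{j-1}$ from the entry to each left corner;
- a copy of $F_{j-1}$, called a *middle copy*, from each left corner to each right corner;
- a copy of $F_{j-1}$ from each right corner to the sink.

These $23$ copies meet only at their terminals. The labels are the vertices of $F_J$. Their number is at most
$$1+\sum_{j=0}^J23^{J-j}n_j. \tag{10}$$

The graph is layered. Every edge joins consecutive layers, and all edges between two given layers have the same length. In particular, every edge is a shortest path between its ends. A path from the source of $F_j$ to its sink that visits each layer once has length $W_j$, where $W_0=1$ and $W_j=1+3W_{j-1}$. Thus $3^j\le W_j<\frac32\cdot3^j$.

A path *crosses* a copy of $F_j$ if it has a subpath inside that copy joining the two terminals. Such a path has at least $n_j$ edges and length at least $3^j$. Two labels are *$j$-separated* if every simple path between them crosses a copy of $F_j$.

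### 6.2 The Reduction

**Lemma 6.1:** Let $d$ be a semi-metric on the vertices of $F_J$ that agrees with the edge lengths on the edges. Let $0\le c_0\le\dots\le c_{J-1}$, and suppose that $d(i,i')\ge c_j3^j$ whenever $i,i'$ are $j$-separated and $j<J$. Then $d$ is $\frac\kappa7\sum_jc_j$-hard.

*Proof.* We construct an MRF from a formula. Let $\boldsymbol\tau=(\tau_1,\dots,\tau_J)$ be a tuple of tests, and let $\boldsymbol\alpha\in[7]^J$. They determine a *route* from the source of $F_J$ to its sink that visits each layer once. In every frame of level $j$ that it traverses, the route uses the left corner $\alpha_j$ and the right corner $\pi_{\tau_j}(\alpha_j)$. Let $r_t(\boldsymbol\tau,\boldsymbol\alpha)$ be its vertex in layer $t$.

The middle copies of the level $j$ frames occupy $3^{J-j}$ disjoint intervals of layers, which we call *$j$-windows*. The first layer of a $j$-window consists of left corners of level $j$, and the last layer consists of right corners of level $j$. No layer is an end of two windows.

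*The MRF.* Create a variable $(t,\boldsymbol\tau)$ for each layer $t$ and each tuple $\boldsymbol\tau$. Suppose that $\boldsymbol\tau$ and $\boldsymbol\tau'$ agree outside coordinate $j$. We identify $(t,\boldsymbol\tau)$ with $(t,\boldsymbol\tau')$ in two cases:

- $t$ is the first layer of a $j$-window, and $\tau_j,\tau'_j$ have the same clause;
- $t$ is the last layer of a $j$-window, and $\tau_j,\tau'_j$ have the same Boolean variable.

The *list* of $(t,\boldsymbol\tau)$ is $\{r_t(\boldsymbol\tau,\boldsymbol\alpha):\boldsymbol\alpha\in[7]^J\}$. At an end of a $j$-window, the coordinates above $j$ determine the frame of $r_t$, and $\alpha_j$ or $\pi_{\tau_j}(\alpha_j)$ determines the corner. Since $\pi_{\tau_j}$ is onto, identified variables have the same list.

The unary potential is $0$ on the list and $\lceil3^J\sum_jc_j\rceil$ elsewhere. For all $t\ge1$ and all $\boldsymbol\tau$, join $(t-1,\boldsymbol\tau)$ to $(t,\boldsymbol\tau)$, with weight equal to the reciprocal of the number of tuples. Since $F_J$ is fixed, the MRF has polynomial size. A labeling that respects the lists has energy
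$$\mathbb E_{\boldsymbol\tau}\sum_td\big(f(t-1,\boldsymbol\tau),f(t,\boldsymbol\tau)\big), \tag{11}$$
where $\boldsymbol\tau$ is uniform.

*Satisfiable formulas.* Fix a satisfying assignment, and let $\alpha_j$ be its restriction to the clause of $\tau_j$. The labeling $f(t,\boldsymbol\tau)=r_t(\boldsymbol\tau,\boldsymbol\alpha)$ respects the identifications and has energy $W_J$.

*The LP value.* For an arbitrary formula, draw each $\alpha_j$ independently and uniformly from the four assignments that make an odd number of literals true in the clause of $\tau_j$. The law of $\alpha_j$ depends only on the clause, and $\pi_{\tau_j}(\alpha_j)$ is a uniform bit. So the laws of the vertices and edges of the route respect the identifications. They form a feasible point of value $W_J$.

*Far formulas.* We show that every labeling has energy at least $\frac{2\kappa}9\,3^J\sum_jc_j$. By the choice of the unary potentials, we may assume that the labeling respects the lists.

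Let $t$ lie in a $j$-window, and write $f(t,\boldsymbol\tau)=r_t(\boldsymbol\tau,\boldsymbol\alpha)$. We call $\pi_{\tau_j}(\alpha_j)$ the *$j$-bit* at $(t,\boldsymbol\tau)$. It does not depend on the choice of $\boldsymbol\alpha$. In the last layer of the window it is the index of the right corner, and in the other layers the label determines $\alpha_j$.

Fix a $j$-window and all the tests except $\tau_j$. The left corner chosen in the first layer depends only on the clause of $\tau_j$. The right corner chosen in the last layer depends only on its Boolean variable. By $(*)$, the first and last $j$-bits differ with probability at least $\kappa$. When they differ, the $j$-bit changes at some step of the window. We call such a step a *$j$-jump*.

The two labels of a $j$-jump are $(j-1)$-separated. Indeed, they lie in middle copies with corner indices $(\alpha,b)$ and $(\alpha',b')$, where $b=\pi_{\tau_j}(\alpha)$ differs from $b'=\pi_{\tau_j}(\alpha')$. Hence $\alpha\ne\alpha'$ as well, and the two copies are disjoint, whether or not they belong to the same frame. A simple path between the labels leaves the first copy through a corner. It later meets another vertex of that corner's frame, either to enter the second copy or to leave through the entry or the sink. Between the corner and the next frame vertex, it crosses a copy of $F_{j-1}$.

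A $j$-jump therefore costs at least $c_{j-1}3^{j-1}$. One step may be a $j$-jump for several values of $j$. These lower bounds grow by a factor of at least $3$ from one level to the next, so the largest is at least $2/3$ of their sum. Hence (11) is at least
$$\frac23\sum_{j=1}^J\kappa\,3^{J-j}\,c_{j-1}3^{j-1}=\frac{2\kappa}9\,3^J\sum_{j=0}^{J-1}c_j.$$

Dividing by $W_J<\frac32\cdot3^J$ gives a ratio of at least $\frac{4\kappa}{27}\sum_jc_j$, and $\frac4{27}>\frac17$. This proves the NP-hardness. Any far formula gives the integrality gap. ∎

### 6.3 Choosing the Distance

It remains to choose the $n_j$ and $d$. Let $\sigma$ denote the shortest path metric of $F_J$. For a general profile, we give the large copies long initial paths, so that crossing one of them takes many steps.

**Theorem 6.2:** For every profile $\varphi$ and every $H\ge2$, there is a semi-metric with profile $\varphi$ on at most $84H$ labels that is $\frac\kappa{35}\Gamma_\varphi(H)$-hard.

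*Proof.* Let $J=1+\lfloor\log_{32}H\rfloor$, $n_J=1$, and $n_{J-1-s}=\lfloor H/32^s\rfloor$ for $0\le s<J$. By (10), the number of labels is at most $2+23H\sum_{s\ge0}(23/32)^s\le84H$. For $i\ne i'$, define
$$d(i,i')=\min_P\ \varphi(|P|)\cdot\operatorname{length}(P),$$
where $P$ ranges over the simple paths of $F_J$ from $i$ to $i'$, and $|P|$ is the number of edges of $P$.

Then $d\ge\sigma$, with equality on edges. For a non-adjacent pair, a shortest path in $F_J$ is a chain with at least two steps and of length at most $d(i,i')$. Such a pair is therefore not a link. So the skeleton is a subgraph of $F_J$ with the same lengths, and $d$ has profile $\varphi$.

Put $c_j=\varphi(n_j)$ for $j<J$. This sequence is non-decreasing, and $j$-separated labels are at distance at least $c_j3^j$. Grouping the terms of (3) in fives gives
$$\sum_jc_j=\sum_{s=0}^{J-1}\varphi(H/32^s)\ge\Gamma_\varphi(H)/5.$$
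The result follows from Lemma 6.1. ∎

Conditions (1) and (2) are more restrictive than the profiles they imply, so they need their own choice of distance.

**Theorem 6.3:** Let $H\ge2\cdot23^2$.

(a) For every rational $\gamma\ge1$, some semi-metric on at most $H$ labels satisfies (1) and is $\Omega(\gamma\log H)$-hard. The implied constant is absolute.

(b) For $1\le\beta\le\beta_0$, some semi-metric on at most $H$ labels satisfies (2) and is $\Omega\big(H^{\log_2\beta}\min\{\log H,1/(\beta-1)\}\big)$-hard. The implied constant depends only on $\beta_0$.

*Proof.* In both parts, all the $n_j$ have a common value $n$. By (10), there are at most $2\cdot23^Jn$ labels.

(a) Take $n=1$ and $J=\lfloor\log_{23}(H/2)\rfloor\ge2$. On distinct labels put $d=1+\gamma(\sigma-1)$. Then $d=1$ on edges and $d\ge\sigma$. For distinct $i,j,k$,
$$d(i,j)-d(j,k)=\gamma\big(\sigma(i,j)-\sigma(j,k)\big)\le\gamma\sigma(i,k)\le\gamma d(i,k),$$
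and (1) is immediate when two of the labels coincide. Lemma 6.1 applies with $c_0=0$ and $c_j=2\gamma/3$ for $j\ge1$.

(b) Let $\epsilon=\log_2\beta$, with $1/0=\infty$, and take
$$J=\max\Big\{1,\big\lfloor\min\{1/\epsilon,\ \log_{23}(H/2)\}\big\rfloor\Big\},\qquad n=\Big\lfloor\frac H{2\cdot23^J}\Big\rfloor,\qquad d=n^\epsilon\sigma^{1+\epsilon}.$$
The convexity of $z\mapsto z^{1+\epsilon}$ gives (2), and $d=1/n$ on edges. Lemma 6.1 applies with $c_j=n^\epsilon$, and gives the factor $\kappa Jn^\epsilon/7$.

Since $n\ge H/(4\cdot23^J)$ and $J\epsilon\le\max\{1,\epsilon\}$, we have $n^\epsilon=\Omega(H^\epsilon)$. Since $1/\epsilon\ge(\ln2)/(\beta-1)$, we have $J=\Omega(\min\{\log H,1/(\beta-1)\})$.

Finally, $d$ can be made rational. Adding a small constant to all non-zero distances makes (2) strict on distinct triples, and a much smaller perturbation then preserves (2). These changes affect energies and LP values by a factor arbitrarily close to $1$. ∎

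## 7 Discussion

Theorems 5.4, 6.2 and 6.3 determine the worst-case approximability of semi-metric labeling under both relaxed triangle inequalities. They do the same for every profile, up to a constant factor in the number of labels. In each case the optimal order is attained by graph cuts on a suitable mixture of hierarchies, and it coincides with the order of the LP integrality gap. For metrics, $\varphi\equiv1$ and the bound reduces to the familiar $\log H$.

The results are theoretical. We have not optimized the constants, and the mixture is computed by the ellipsoid method, so a practical construction remains to be found. The bounds also concern the worst distance with a given profile. Particular distances, such as convex functions of $|i-j|$, are much easier, and it would be interesting to find a parameter that accounts for this.
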